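\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\RV}{{\rm RV}}
\newcommand{\std}{\stackrel{d}{\rightarrow}}
\newcommand{\stp}{\stackrel{\P}{\rightarrow}}

\begin{document}
\title[Limit laws of the maximum of independent random walks]{The limit laws of the maximum of a regularly varying number of independent random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
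We study the largest of $p_n$ independent copies of a sum of $n$ iid random variables, where $p_n\to\infty$ is regularly varying with index $\beta\ge0$. With no assumption on the step distribution, we show that every non-degenerate limit under affine normalization is Gumbel, Weibull, Fr\'echet, or a member of one further family, whose laws have an atom. For $\beta>0$ we determine exactly which of these laws occur. We give necessary and sufficient conditions for convergence to each limit that is bounded below. For $\beta>0$ and steps with finite variance we also characterize Gumbel convergence.
\end{abstract}
\maketitle

\section{Introduction}
Let $X,X_1,X_2,\ldots$ be iid with distribution $F$, and put $\ov F=1-F$ and $S_n=X_1+\cdots+X_n$. Given independent copies $S_{n1},S_{n2},\ldots$ of $S_n$ and integers $p=p_n\to\infty$, write $M_n=\max_{i\le p}S_{ni}$. We ask which non-degenerate distributions $G$ can appear in the relation
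\begin{equation}\label{conv}
c_n^{-1}(M_n-d_n)\std G\,,\qquad n\to\infty\,,
\end{equation}
with constants $c_n>0$ and $d_n\in\R$.

Mikosch and Yslas \cite{MY}, motivated by sample covariance matrices, raised this question. They gave sufficient conditions for Gumbel and Fr\'echet limits, based on the normal and subexponential approximations to $\P(S_n>x)$. Such approximations cannot produce a complete list of limits, because they require moments or regular tails. The theorem of Fisher, Tippett and Gnedenko does not apply either: the law of $S_n$ changes with $n$, so $G$ need not be max-stable.

Some condition on $(p_n)$ is needed, since for $p_n=(n!)^2$ every distribution is a limit (Example~\ref{ex:all}). Apart from that example, we assume throughout that $p_n\to\infty$ and
\begin{equation}\label{rv}
p_{[un]}/p_n\to u^\beta\,,\qquad u>0\,,\qquad\text{for some }\beta\in[0,\infty)\,.
\end{equation}
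This covers the polynomial rates $p\sim cn^\beta$ of random matrix theory. We assume nothing about $F$. Our main result, Theorem~\ref{thm:types}, says that only four families of limits are possible:
\begin{itemize}
\item the Gumbel distribution;
\item the Weibull distributions;
\item the Fr\'echet distributions with index $\alpha\le2(1+\beta)$;
\item the distributions $\exp(-\theta\,\E(x+Z)^{-\alpha})$, $x\ge0$, with $\alpha\le 2(1+\beta)$, where $Z$ is positive stable with index $\alpha/(1+\beta)$ if $\alpha<1+\beta$, and $Z=1$ otherwise.
\end{itemize}
For $\beta>0$ all of them occur. In particular, Weibull limits are possible, contrary to a remark in \cite[Section 2.2]{MY}. Theorem~\ref{thm:doa} characterizes the domains of attraction of the last two families. It shows that regular variation of $\ov F$, which is assumed in the Fr\'echet limit theorem of \cite{MY}, is also necessary. Theorem~\ref{thm:var} gives a complete criterion for \eqref{conv} when $\beta>0$ and $X$ has finite variance.

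The proof takes its information from \eqref{conv} itself. An entropy inequality bounds $c_n$ from below. We then show that, with probability tending to one, none of the walks has two large steps. Removing a block of steps from the walk now leads to equations for $-\log G$, which can be solved.

Section~\ref{sec:pre} introduces the limit laws and some classical tools. Section~\ref{sec:ld} contains two large deviation lemmas which need no regularity of $F$. In Section~\ref{sec:main} we state and prove the main results, give examples and discuss related work.

\section{Preliminaries I}\label{sec:pre}
\subsection{Regular variation and the limit distributions}
We write $\RV(\gamma)$ for the functions or sequences that are regularly varying with index $\gamma$; see \cite{BGT} for Potter's bounds and Karamata's theorems. The notation $a\lesssim b$ means $a=O(b)$. A \emph{subsequence} is any sequence of integers tending to infinity. We pass to further subsequences without changing notation. Limits of non-increasing functions are taken right-continuous, with values in $[0,\infty]$, and convergence refers to their continuity points.

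The max-stable types are $\Lambda(x)=\exp(-{\rm e}^{-x})$, $\Psi_\alpha(x)=\exp(-|x|^\alpha)$ for $x<0$, and $\Phi_\alpha(x)=\exp(-x^{-\alpha})$ for $x>0$, where $\alpha>0$. For $\alpha,\theta>0$ put
\[
\rho=\frac{\alpha}{1+\beta}\,,\qquad
\Theta_{\alpha,\theta}(x)=\exp\big(-\theta\,\E(x+Z_\rho)^{-\alpha}\big)\,{\bf 1}(x\ge0)\,,
\]
where $\E{\rm e}^{-\la Z_\rho}=\exp(-\la^{\rho\wedge1})$, $\la\ge0$. Thus $Z_\rho$ is positive stable for $\rho<1$, and $Z_\rho=1$ for $\rho\ge1$. Since $\E Z_\rho^{-\alpha}<\infty$, the law $\Theta_{\alpha,\theta}$ has an atom at zero and is not max-stable.

If a random variable $Z$ is bounded below, then for large $x$,
\begin{equation}\label{stielt}
\E(x+Z)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty\la^{\alpha-1}{\rm e}^{-\la x}\,\E{\rm e}^{-\la Z}\,d\la\,.
\end{equation}
Hence the left-hand side, for large $x$, determines the law of $Z$.

\subsection{Point process convergence}
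Relation \eqref{conv} is equivalent to
\[
T_n(x):=p\,\P(S_n>d_n+c_nx)\to T(x):=-\log G(x)\,.
\]
Let $x_*=\inf\{x:T(x)<\infty\}\ge-\infty$ be the left endpoint of $G$. We have $T(-\infty)=\infty$ and $T(\infty)=0$, and $0<T<\infty$ on some open interval. By \cite[Theorem 5.3]{Res}, the point processes with points $(S_{ni}-d_n)/c_n$, $i\le p$, converge on $(x_*,\infty]$ to a Poisson random measure whose mean measure has tail $T$. Our results therefore also describe these point processes.

\subsection{Triangular arrays without large positive steps}\label{sec:array}
Let $X$ be non-degenerate. In this subsection and in Section~\ref{sec:block}, assume that $\E X=0$ if $\E X^2<\infty$. Define
\[
Q(r)=\E[1\wedge X^2/r^2]\,,\qquad \mu(r)=\E[(X\wedge r)\vee(-r)]\,,\qquad r>0\,.
\]
Then $Q(r)$ is non-increasing, $r^2Q(r)$ is non-decreasing, $|\mu(s)-\mu(r)|\le(s-r)Q(r)$ for $s\ge r$, and $\mu(r)^2=o(r^2Q(r))$ as $r\to\infty$. We need the following consequences of the classical convergence criteria for triangular arrays \cite[Chapter IV]{Pet}.

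Let $r=r_n\to\infty$ and $m=m_n\ge1$. If $(S_m-b_n)/r\stp0$ for some constants $b_n$, then $mQ(r)\to0$. If
\begin{equation}\label{array}
mQ(r)=O(1)\qquad\text{and}\qquad m\ov F(\eps r)\to0\quad\text{for all }\eps>0\,,
\end{equation}
then along a subsequence $(S_m-m\mu(r))/r\std Y$ in $[-\infty,\infty)$, where
\[
\log\E{\rm e}^{\la Y}=\frac{\sigma^2\la^2}2+\int_{[-\infty,0)}\big({\rm e}^{\la x}-1-\la(x\vee-1)\big)\,\nu(dx)\,,\qquad\la>0\,.
\]
We call $Y$ a \emph{block limit}. Its L\'evy measure $\nu$ may have a mass $\kappa$ at $-\infty$, and $\P(Y>-\infty)={\rm e}^{-\kappa}>0$. For $s>0$ and $0<\delta\le1$,
\begin{gather*}
mQ(sr)\to q(s):=\frac{\sigma^2}{s^2}+\int\Big(1\wedge\frac{x^2}{s^2}\Big)\nu(dx)\,,\\
\frac mr\big(\mu(\delta r)-\mu(r)\big)\to\int_\delta^1\nu[-\infty,-s)\,ds\,.
\end{gather*}
The variable $Y$ is a finite constant only if $q=0$. Its right endpoint $y^*$ is infinite if $\sigma>0$, and equals $\int_0^1\nu[-\infty,-s)\,ds$ otherwise.

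\subsection{A convolution equation}
We use Deny's theorem \cite{Deny,LR} in the following form. Suppose that $Y$ is real-valued and non-degenerate, and that $f\ge0$ is locally integrable with $f(x)=\E f(x-Y)$. Then $f(x)=\pi_0(x)+\pi_1(x){\rm e}^{-\la x}$ a.e.\ for some $\la\ne0$, where $\pi_0,\pi_1\ge0$ have every point of the support of $Y$ as a period.

\begin{lemma}\label{lem:deny}
Let $T:\R\to[0,\infty)$ be non-increasing and right-continuous, with $T(-\infty)=\infty$ and $T(\infty)=0$. Suppose that $T(x)=\E T(ax-Y)$ for all $x$, where $a>0$ and $Y$ is non-degenerate with $\E\log^+|Y|<\infty$. Then $a=1$, and there is $\la>0$ such that $T(x+y)={\rm e}^{-\la y}T(x)$ for all $x$ and all $y$ in the support of $Y$.
\end{lemma}
\begin{proof}
Let $(Y_j)$ be iid copies of $Y$. If $a>1$, iteration gives
\[
T(x)=\E T\Big(a^k\Big(x-\sum_{j=1}^ka^{-j}Y_j\Big)\Big)\,.
\]
The series converges a.s. By Fatou's lemma, $T(x)=\infty$ whenever its sum exceeds $x$ with positive probability. This is a contradiction.

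If $a<1$, iteration and Fatou's lemma give $T(x)\ge\E T(-W)$ for all $x$, where $W=\sum_{j\ge0}a^jY_j$. Thus $T(-W)=0$ a.s., so $W$ is bounded above. Hence $Y\le y$ a.s.\ for some constant $y$, and $T(x)\le T(ax-y)$. The iterates of $x\mapsto ax-y$ converge to its fixed point. So $T$ is bounded, again a contradiction.

Therefore $a=1$. In Deny's representation, $T(\infty)=0$ forces $\pi_0=0$ and $\la>0$. Right-continuity removes the exceptional null set.
\end{proof}

\section{Preliminaries II: large deviations}\label{sec:ld}
\subsection{The contribution of a block of small steps}\label{sec:block}
Assume \eqref{array}, with block limit $Y$. Let $h\to\infty$ satisfy $h=o(r)$ and $m\ov F(h)\to0$. Let $W=W_n$ have the law of $(S_m-m\mu(r))/r$ given $X_1,\ldots,X_m\le h$. Then $W\std Y$. The next lemma lets us pass to the limit in expectations of unbounded monotone functions of $W$.

\begin{lemma}\label{lem:conv}
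Let $H_n:\R\to[0,\infty)$ be non-increasing and right-continuous, and put $L_n(x)=\E H_n(x-W)$. Suppose that $H_n\to H$ and $L_n\to L$, with $L(\infty)=0$. Then $H(\infty)=0$ and
\[
L(x)\ge\E H(x-Y)\,,\qquad x\in\R\,,
\]
with equality in the interior of $\{L<\infty\}$. Moreover, there is $K$ such that $L(x)\le H(x-K)+\frac12L(x-2)$ for all $x$.
\end{lemma}
\begin{proof}
Fix $\eps,\eta\in(0,1]$. We first find a real $K<y^*+\eps$ such that, for large $n$,
\begin{equation}\label{steep}
\P(W>y+\eps)\le\eta\,\P(W>y-\eps)\qquad\text{for all }y\ge K\,.
\end{equation}
Write $W=\sum_{i\le m}\xi_i-m\mu(r)/r$, where the $\xi_i\le h/r$ are the conditioned steps divided by $r$. For $\delta\in(0,1]$ put $\zeta_i=\xi_i\vee(-\delta)$. Then
\[
W-\tau_n\le\sum_{i\le m}(\zeta_i-\E\zeta_i)\,,\qquad
\tau_n:=m\E\zeta_1-\frac{m\mu(r)}r\to\int_\delta^1\nu[-\infty,-s)\,ds\,.
\]
Let $g$ equal $0$ on $(-\infty,y]$ and $1$ on $[y+\eps,\infty)$, and be linear in between. Put $W'=W-\xi_1$ and let $(\xi_0,\zeta_0)$ be an independent copy of $(\xi_1,\zeta_1)$. For $y\ge\tau_n$,
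\begin{align*}
(y-\tau_n)\,\P(W>y+\eps)&\le\E[(W-\tau_n)g(W)]\le m\cov(\zeta_1,g(W))\\
&=\frac m2\,\E\big[(\zeta_1-\zeta_0)\big(g(W'+\xi_1)-g(W'+\xi_0)\big)\big]\,.
\end{align*}
The last integrand vanishes unless $W'>y-h/r$. For large $n$ it is at most $4\eps^{-1}(v\wedge\delta)(v\wedge1)$, where $v=|\xi_0|\vee|\xi_1|$. Since $\xi_1\stp0$, we also have $\P(W'>y-h/r)\le2\,\P(W>y-\eps)$. The Cauchy--Schwarz inequality now gives, uniformly in $y$,
\[
(y-\tau_n)\,\P(W>y+\eps)\le\frac8\eps\Big(\sqrt{\delta^2q(\delta)\,q(1)}+o(1)\Big)\P(W>y-\eps)\,.
\]
If $y^*=\infty$, take $\delta=1$ and $K$ large. If $y^*<\infty$, then $\lim\tau_n\le y^*$, and $\delta^2q(\delta)\to\sigma^2=0$ as $\delta\downarrow0$. In that case take $K=y^*+\eps/2$ and $\delta$ small. This proves \eqref{steep}.

The function $w\mapsto H_n(x-w)$ is a mixture of indicators of open half-lines. Hence \eqref{steep} implies
\begin{equation}\label{split}
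L_n(x)\le\E[H_n(x-W);\,W\le K+\eps]+\eta L_n(x-2\eps)\,.
\end{equation}
The choice $\eps=1$, $\eta=1/2$ gives the last assertion.

Fatou's lemma gives $L(x)\ge\E[H(x-Y);Y>-\infty]$, and thus $H(\infty)=0$. For all but countably many $x$ we then have $H_n(x-W)\std H(x-Y)$. Suppose that $x-2\eps$ lies in the interior of $\{L<\infty\}$. We have
\[
H_n(x-K-\eps)\,\P(W>K-\eps)\le L_n(x-2\eps)\qquad\text{and}\qquad K-\eps<y^*\,,
\]
so the integrand in \eqref{split} is uniformly bounded. Therefore $L(x)\le\E H(x-Y)+\eta L(x-2\eps)$ for all but countably many such $x$. Let $\eta\downarrow0$ and use right-continuity.
\end{proof}

\subsection{The level reached by truncated random walks}
Given $c_n>0$, put $\ell=\log p_n$, $h_n=c_n/\ell$ and $S_n^\circ=\sum_{i\le n}(X_i\wedge h_n)$. Define
\begin{equation}\label{wn}
w_n=\inf_{\la>0}\frac{\log p_n+n\log\E\exp(\la(X\wedge h_n))}{\la}\,.
\end{equation}
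This is the level at which Chernoff's bound for $S_n^\circ$ reaches $1/p$. With $W^\circ=(S_n^\circ-d_n)/c_n$ and $\psi_n(t)=\ell^{-1}\log\E\exp(t\ell W^\circ)$, the substitution $\la=t/h_n$ gives
\[
w_n':=\frac{w_n-d_n}{c_n}=\inf_{t>0}\frac{1+\psi_n(t)}t\,.
\]

\begin{lemma}\label{lem:wall}
Assume that $h_n\to\infty$, $n\ov F(h_n)\to0$ and $(S_n-d_n)/c_n$ is tight. Then $\liminf w_n'>-\infty$, and the following statements hold.
\begin{enumerate}
\item If $w_n'\to w\in(-\infty,\infty]$, then $p\,\P(W^\circ>x)$ tends to $0$ for $x>w$ and to $\infty$ for $x<w$.
\item If $\psi_n(t)\to\psi(t)\in(-\infty,\infty]$ for all $t>0$, then $w_n'\to\inf_{t>0}(1+\psi(t))/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variables $W^\circ$ are tight, so for some $C$ and all $t>0$,
\begin{equation}\label{psilow}
\psi_n(t)\ge-Ct-\ell^{-1}\log2\,.
\end{equation}
Thus $\liminf w_n'\ge-C$, and $(1+\psi_n(t_n))/t_n\to\infty$ if $t_n\to0$. Since $\psi_n(t)/t$ is non-decreasing in $t$, (2) follows.

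Let $x>w$. There are $\eps>0$ and $t_n$, necessarily bounded away from zero, with $1+\psi_n(t_n)\le t_n(x-\eps)$. Markov's inequality gives $p\,\P(W^\circ>x)\le\exp(-\eps t_n\ell)\to0$.

For the lower bound fix $\delta\in(0,1/3)$. Let $\P_t$ be the law tilted by $\exp(t\ell W^\circ)$. Under $\P_t$ the variable $W^\circ$ has mean $\psi_n'(t)$ and variance $\psi_n''(t)/\ell$. For $0<s\le t\le1/\delta$ and large $n$, the law of one step under $\P_t$ has density at most $2{\rm e}^{1/\delta}$ with respect to its law under $\P_s$. Hence $\psi_n''(t)\le2{\rm e}^{1/\delta}\psi_n''(s)$, and
\[
I(t):=t\psi_n'(t)-\psi_n(t)=\int_0^ts\psi_n''(s)\,ds\ge\frac{t^2\psi_n''(t)}{4{\rm e}^{1/\delta}}\,.
\]
Take the largest $t\le1/\delta$ with $I(t)\le1-\delta$. By Chebyshev's inequality, $\P_t(|W^\circ-\psi_n'(t)|\le\delta/(2t))\to1$. Undoing the tilt, we obtain for large $n$,
\[
p\,\P(W^\circ\ge y)\ge\tfrac12p^{\delta/2}\,,\qquad
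y:=\psi_n'(t)-\frac\delta{2t}=\frac{I(t)-\delta/2+\psi_n(t)}t\,.
\]
If $t=1/\delta$, then $y\ge w_n'-2\delta$. Otherwise $I(t)=1-\delta$, and \eqref{psilow} gives
\[
y\ge\frac{(1-3\delta)(1+\psi_n(t))+\delta+3\delta\psi_n(t)}t\ge(1-3\delta)w_n'-3\delta C\,.
\]
Given $x<w$, we therefore have $y>x$ for small $\delta$ and large $n$.
\end{proof}

\section{Main results}\label{sec:main}
\subsection{The possible limit laws}

\begin{theorem}\label{thm:types}
Let $F$ be any distribution on $\R$ and let $p_n\to\infty$ satisfy \eqref{rv}. If \eqref{conv} holds with $G$ non-degenerate, then $G$ is of the type of one of the distributions
\[
\Lambda\,;\qquad\Psi_\alpha\ \ (\alpha>0)\,;\qquad\Phi_\alpha\,,\ \Theta_{\alpha,\theta}\ \ \big(0<\alpha\le2(1+\beta),\ \theta>0\big)\,.
\]
If $\beta>0$, each distribution in this list is the limit in \eqref{conv} for the given $(p_n)$ and a suitable $F$.
\end{theorem}

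The limits that are bounded below have the following domains of attraction.

\begin{theorem}\label{thm:doa}
Let $p_n\to\infty$ satisfy \eqref{rv} and let $G$ be non-degenerate with left endpoint $0$. Then \eqref{conv} holds if and only if there are $\alpha,\theta>0$ and a random variable $Z\ge0$ such that
\begin{equation}\label{form}
G(x)=\exp\big(-\theta\,\E(x+Z)^{-\alpha}\big)\,,\qquad x>0\,,
\end{equation}
and
\begin{enumerate}
\item[\rm(i)] $\ov F\in\RV(-\alpha)$ and $np\,\ov F(c_n)\to\theta$;
\item[\rm(ii)] $(d_n-S_n)/c_n\std Z$;
\item[\rm(iii)] $(w_n-d_n)/c_n\to0$, with $w_n$ as in \eqref{wn}.
\end{enumerate}
In this case $\alpha\le2(1+\beta)$, and $Z$ is distributed as a non-negative multiple of $Z_\rho$. If $\alpha<1+\beta$, condition {\rm(iii)} can be replaced by $d_n/c_n\to0$.
\end{theorem}

\begin{remark}
The atom of $\Theta_{\alpha,\theta}$ is the level reached by the walks that have no large step. Above it, the maximum comes from a walk with one large step, and $-Z$ is the position of the rest of that walk relative to this level.
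\end{remark}

The last assertion of Theorem~\ref{thm:types} is proved in Section~\ref{sec:ex}. Everything else is proved in the next subsection.

\subsection{Proofs of Theorems~\ref{thm:types} and \ref{thm:doa}}
Until Section~\ref{sec:end} we assume \eqref{conv} with $G$ non-degenerate. If $\E X^2<\infty$ we center $X$. This affects neither $G$ nor the validity of (i) and (ii).

\subsubsection{The normalizing constants}

\begin{lemma}\label{lem:ent}
We have $c_n\to\infty$, $c_{n+1}/c_n\to1$ and $nQ(c_n)=O(\log p_n)$.
\end{lemma}
\begin{proof}
Let $1\le m=o(n/\log p)$ along a subsequence, and put $N=n+m$. For a continuity point $x$ of $G$ let $B=\{S_N>d_N+c_Nx\}$. Then
\[
p_n\P(B\mid X_1,\ldots,X_m)=T_n(a_nx+b_n)\,,\qquad a_n=\frac{c_N}{c_n}\,,\quad b_n=\frac{d_N-d_n-S_m}{c_n}\,.
\]
We claim that this variable tends to $T(x)$ in probability. If $T(x)=0$, take expectations.

If $T(x)>0$, the relative entropy of $\P(\cdot\mid B)$ with respect to $\P$ is $-\log\P(B)\le\log p_N+O(1)$. Relative entropy with respect to a product measure is superadditive, and $B$ is symmetric in the steps. Hence the law of $(X_1,\ldots,X_m)$ given $B$ has relative entropy at most $(\log p_N+O(1))/[N/m]\to0$. By Pinsker's inequality its density $\P(B\mid X_1,\ldots,X_m)/\P(B)$ tends to $1$ in mean. Since $p_N\sim p_n$, the claim follows.

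Every subsequence has a further one along which this convergence holds a.s.\ for a countable dense set of $x$. The convergence of types theorem, applied pathwise, gives $a_n\to1$ and $b_n\stp0$. For $m=1$ this proves the first two assertions. For general $m$ it gives $mQ(c_n)\to0$; see Section~\ref{sec:array}. If $nQ(c_n)/\log p$ were unbounded, $m=\lceil1/Q(c_n)\rceil$ would give a contradiction.
\end{proof}

\subsubsection{Two limit identities}
Call a subsequence $(n)$ \emph{sparse} if along it
\[
n\ov F(\eps c_n)\le p_n^{-2/3+o(1)}\qquad\text{for every }\eps>0\,.
\]
Then there is $h\to\infty$ with $h=o(c_n)$ and $p\,(n\ov F(h))^2\to0$. So, with probability tending to one, no walk has two steps above $h$. We will use the following inheritance property:
\begin{equation}\label{inherit}
\begin{gathered}
\text{if $(n)$ is sparse, $k\ge n$, $c_n=O(c_k)$ and $k/n=O(\log p_k)$,}\\
\text{then $(k)$ is sparse.}
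\end{gathered}
\end{equation}
Indeed, Potter's bounds give $k/n=O(\log p_n)$ and $\log p_k\sim\log p_n$.

Both parts of the next lemma produce a function $H$ with $H(\infty)=0$ and a block limit $Y$ such that
\begin{equation}\label{id}
T(x)\ge\E H(x-Y)\quad\text{for all }x\,,\qquad\text{with equality for }x>x_*\,.
\end{equation}
We write $e_n=d_n-n\mu(c_n)$.

\begin{lemma}\label{lem:id}
Let $(n)$ be sparse.
\begin{enumerate}
\item Suppose that $m=o(n)$, $mQ(c_n)=O(1)$, $(S_m-m\mu(c_n))/c_n\std Y$ and $c_n/c_{n-m}\to a\in[0,\infty]$. If $a>0$ or $x_*=-\infty$, then $0<a<\infty$ and \eqref{id} holds with $H(x)=T(ax+b)$ for some $b\in\R$.
\item Suppose that $nQ(c_n)=O(1)$, $(S_n-n\mu(c_n))/c_n\std Y$ and $np\,\ov F(e_n+c_nx)\to H(x)$. Then \eqref{id} holds, and $T(x)\le H(x-K)+\frac12T(x-2)$ for some $K$ and all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B=\{S_n>d_n+c_nx\}$ and choose $h$ as above.

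(1) By exchangeability, the probability that $B$ occurs and one of the last $m$ steps exceeds $h$ is at most $(m/n)\P(B)+(n\ov F(h))^2$. Hence Lemma~\ref{lem:conv} applies with $L=T$ and
\[
H_n(x)=p_{n-m}\P\big(S_{n-m}>d_n-m\mu(c_n)+c_nx\big)=T_{n-m}(a_nx+b_n)\,,
\]
where $a_n\to a$ and the $b_n$ are constants. This gives \eqref{id} for a subsequential limit $H$.

If $a=\infty$ or $|b_n|\to\infty$, then $H$ takes only the values $0$ and $\infty$. So does $T$ on $(x_*,\infty)$, which is impossible. We may therefore assume $a<\infty$ and $b_n\to b$. If $a=0$ and $x_*=-\infty$, then $H\le T(b-1)<\infty$. This makes $T$ bounded, which is also impossible. For $a>0$ we have $H(x)=T(ax+b)$.

(2) Split $B$ according to whether no step, one step or several steps exceed $h$. With $W$ as in Section~\ref{sec:block} for $m=n-1$ and $r=c_n$, we get $T_n(x)=F(h)^{n-1}\E H_n(x-W)+o(1)$, where
\[
H_n(x)=p\,\P(z<X\le h)+np\,\ov F(z\vee h)\,,\qquad z=e_n+\mu(c_n)+c_nx\,.
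\]
For $z\ge h$ this equals $np\,\ov F(z)$. For $z\le-h$ both expressions tend to infinity. Since $h$ and $\mu(c_n)$ are $o(c_n)$, we have $H_n\to H$. Apply Lemma~\ref{lem:conv}.
\end{proof}

\subsubsection{Limits that are bounded below}

\begin{lemma}\label{lem:bdd}
If $x_*>-\infty$, then $nQ(c_n)$ is bounded along every sparse subsequence.
\end{lemma}
\begin{proof}
We may take $x_*=0$. Suppose that $nQ(c_n)\to\infty$. Let $k\ge n$ be the last index with $c_k\le c_n$. Put $m=[1/Q(c_n)]=o(n)$ and $N=k+m$. By Lemma~\ref{lem:ent}, $c_k\sim c_n$ and $k/n\le kQ(c_k)=O(\log p_k)$. Also $c_N>c_n$, so $(N)$ is sparse by \eqref{inherit}.

Apply Lemma~\ref{lem:id}(1) at time $N$, with $a=\lim c_N/c_k\ge1$. We obtain $a<\infty$ and
\[
T(x)=\E T(ax+U)\,,\qquad x>0\,,\qquad U=b-aY\,.
\]
The left-hand side is finite, so $U\ge0$ a.s. Since $q(1)=\lim mQ(c_N)\ge a^{-2}$, the variable $U$ is not a.s.\ zero. Choose $\eps>0$ with $\eta=\P(U>\eps)>0$. Then $T(x)\le(1-\eta)T(x)+\eta T(x+\eps)$ for all $x>0$. Hence $T=0$ on $(0,\infty)$, and $G$ is degenerate. This is a contradiction.
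\end{proof}

Let $V(y)=\inf\{z:\ov F(z)\le1/y\}$, $y>1$.

\begin{lemma}\label{lem:comp}
Assume $x_*>-\infty$ and $T(x)\ge x^{-\gamma}$ for some $\gamma>0$ and all large $x$. Let $(n)$ be sparse, with limits $H,Y$ as in Lemma~{\rm\ref{lem:id}(2)}.
\begin{enumerate}
\item Let $(k)$ be sparse, with limits $H',Y'$, and let $k/n\to u\in(0,\infty)$. Then $c_k/c_n\to a\in(0,\infty)$, $(e_k-e_n)/c_n\to b\in\R$, and $H'(x)=u^{1+\beta}H(ax+b)$.
\item $Y>-\infty$ a.s.
\item If $([n/2])$ is also sparse, then $Y$ is bounded above.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The function $H$ is positive everywhere. Otherwise the last inequality in Lemma~\ref{lem:id}(2) would make $T$ decay exponentially. The same holds for $H'$. Thus, for large $t$ outside a countable set, both $(V(tnp_n)-e_n)/c_n$ and $(V(tnp_n)-e_k)/c_k$ have finite limits, and these limits tend to infinity with $t$. Two sufficiently distant values of $t$ give the convergence of $c_k/c_n$ and of $(e_k-e_n)/c_n$. The formula for $H'$ follows.

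(2) Suppose $\kappa>0$. Since $q\ge\kappa$, there are $s_n\to\infty$ with $nQ(s_nc_n)\ge\kappa/2$. Let $k$ be the first index after $n$ with $c_k\ge s_nc_n$. Then $c_k\sim s_nc_n$ and $k/n\lesssim kQ(c_k)\lesssim\log p_k$. So $(k)$ is sparse by \eqref{inherit}. By Lemma~\ref{lem:bdd}, $k/n$ is bounded. This contradicts (1), because $c_k/c_n\to\infty$.

(3) Put $k=[n/2]$ and $m=n-k$. By (1),
\[
d_n-d_k-m\mu(c_n)=e_n-e_k+k\big(\mu(c_n)-\mu(c_k)\big)=O(c_n)\,.
\]
Condition on the last $m$ steps and use Fatou's lemma. For some $a'>0$ and $b'\in\R$ we get $T(x)\ge2^\beta\,\E T(a'(x-Y_0)+b')$, where $Y$ is distributed as the sum of two independent copies of $Y_0$. Since $T=\infty$ on $(-\infty,x_*)$, the variable $Y_0$ must be bounded above.
\end{proof}

\subsubsection{Two large steps do not occur}

\begin{proposition}\label{prop:sparse}
The whole sequence $n=1,2,\ldots$ is sparse.
\end{proposition}
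\begin{proof}
Suppose that $n\ov F(\eps c_n)\ge p_n^{-2/3}$ along a subsequence, for some $\eps>0$.

\emph{Step 1: an earlier time.} Fix $A\ge4(\beta+2)$. Let $x$ maximize the upper semicontinuous function $y^A\,\P(X\ge y)$ on $[0,\eps c_n]$. By Lemma~\ref{lem:ent}, $n/\log p_n\lesssim c_n^2$. So the maximal value tends to infinity, and $x\to\infty$. Choose $k$ with $kp_k\P(X\ge x)\to1$. Then
\begin{equation}\label{peak}
kp_k\P(X\ge zx)\le(1+o(1))\,z^{-A}\qquad\text{uniformly for }0<z\le1\,.
\end{equation}
Put $r=\eps c_n/x\ge1$ and $t=n/k$. Maximality of $x$ gives $kp_k\lesssim r^{-A}np_n^{2/3}$, so $t\to\infty$. Potter's bound $p_n\lesssim t^{\beta+1}p_k$ yields $r^Ap_k^{1/3}\lesssim t^{\beta+2}$. In particular $r^2\lesssim t^{1/2}$ and $\log p_n\lesssim\log t$. By Lemma~\ref{lem:ent},
\begin{equation}\label{small}
kQ(x)\le kr^2Q(\eps c_n)\lesssim t^{-1}r^2\log p_n\lesssim t^{-1/3}\lesssim p_k^{-1/(9\beta+18)}\,.
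\end{equation}

\emph{Step 2: $G$ is of Fr\'echet type.} Let $j\sim uk$ with $u>0$ fixed, and put $h=x/\log^2p_k$. By \eqref{peak} and \eqref{small}, $p_j(j\ov F(h))^2\to0$ and $jQ(h)\to0$. Let $X_j^*$ be the largest of the $jp_j$ steps entering $M_j$. It is positive with probability tending to one. We claim that
\begin{equation}\label{onejump}
M_j=j\mu(h)+X_j^*+o_\P(x)\,.
\end{equation}
For the upper bound let $\widetilde S_j=\sum_{i\le j}(X_i\wedge h)\vee(-h)$. Since $jQ(h)\to0$, we have $\E\exp((\widetilde S_j-j\mu(h))/h)\to1$. Thus $\P(\widetilde S_j>j\mu(h)+2h\log p_k)=O(p_k^{-2})$. The upper bound follows, because $h\log p_k=o(x)$ and, with probability tending to one, no walk has two steps above $h$.

For the lower bound let $\delta>0$. The probability that some walk has a step above $\delta x$, while its other steps sum to less than $j\mu(h)-\delta x$, is at most
\[
jp_j\ov F(\delta x)\,\P(S_{j-1}<j\mu(h)-\delta x)\to0\,.
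\]
If $X_j^*\le\delta x$, use $M_j\ge S_{j1}=j\mu(h)+o_\P(x)$. This proves \eqref{onejump}.

By the choice of $k$ and \eqref{peak}, both $\P(X_j^*\ge x)$ and $\P(0<X_j^*<x/2)$ are bounded away from zero. Tightness in \eqref{conv} therefore forces $x=O(c_j)$ and $f_j:=d_j-j\mu(h)=O(c_j)$. Hence $(X_j^*-f_j)/c_j\std G$, and $G$ is bounded below. Since $X_j^*$ has distribution $F^{jp_j}$, convergence of types shows that $G^{u^{1+\beta}}$ is of the type of $G$ for every $u>0$. So $G$ is max-stable, and therefore of Fr\'echet type.

Renormalize so that $T(z)=z^{-\alpha}$, $z>0$. The index $\alpha$ depends only on $G$. Repeating the construction, we may thus assume $A\ge3\alpha$.

\emph{Step 3: the tail at these times.} We have $jp_j\ov F(f_j+zc_j)\to z^{-\alpha}$ for $z>0$, and $jp_j\ov F(\delta c_j)$ is bounded for each $\delta>0$. These two facts imply $f_j=o(c_j)$. Indeed, $f_j\ge\delta c_j$ is excluded by letting $z\downarrow0$, and $f_j\le-\delta c_j$ by taking $z=\delta/2$. Thus
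\begin{equation}\label{power}
jp_j\ov F(zc_j)\to z^{-\alpha}\,,\qquad z>0\,.
\end{equation}
In particular $c_k\sim x$. Define for all $j$,
\[
D_j=jp_j\sup_{0<z\le1}z^A\,\ov F(zc_j)\,.
\]
Then $D_k\to1$ by \eqref{peak}, and $D_{j+1}\le(1+o(1))D_j$ by Lemma~\ref{lem:ent}. A subsequence along which $D_j$ is bounded is sparse.

Suppose that \eqref{power} holds along $(i)$ and $(j)$, with $j/i\to u\in[1,\infty)$. Then $c_j/c_i\to u^{(1+\beta)/\alpha}$. Splitting the supremum at $z=c_i/c_j$ and using $A\ge3\alpha$, we get
\begin{equation}\label{contract}
D_j\le(1+o(1))\max(1,u^{-2}D_i)\,.
\end{equation}

\emph{Step 4: the bound on $D_j$ persists.} The whole sequence is not sparse, so $(D_j)$ is unbounded. From now on let $n$ denote the first index after $k$ with $D_n>2$. By \eqref{contract}, $n/k\to\infty$. With $i=[n/2]$ we therefore have $D_i\le2$ and $D_n\le2+o(1)$. Both $(n)$ and $(i)$ are sparse, so Lemmas~\ref{lem:id}--\ref{lem:comp} apply.

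Let $(H,Y)$ and $(H',Y')$ be the limits along $(n)$ and $(i)$. Then $H'(z)=2^{-1-\beta}H(az+b)$. Moreover, $Y$ is distributed as $a(Y'+Y'')$ plus a constant, where $Y''$ is an independent copy of $Y'$. These variables are finite and bounded above. Using \eqref{id} at both times, we find $b'$ such that for large $z$,
\[
z^{-\alpha}=\E H(z-Y)=2^{1+\beta}a^\alpha\,\E(z-b'-aY'')^{-\alpha}\,.
\]
Letting $z\to\infty$ gives $2^{1+\beta}a^\alpha=1$. By \eqref{stielt}, $Y''$ is constant, and so are $Y'$ and $Y$. Hence $H$ and $H'$ are translates of $T$. The argument at the start of Step 3 gives \eqref{power} along $(n)$ and $(i)$. Now \eqref{contract} yields $D_n\le1+o(1)$, a contradiction.
\end{proof}

\subsubsection{Gumbel and Weibull limits}

\begin{proposition}\label{prop:unb}
If $nQ(c_n)$ is unbounded, then $G$ is of Gumbel or Weibull type.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:sparse} and Lemma~\ref{lem:bdd}, $x_*=-\infty$. Take a subsequence with $nQ(c_n)\to\infty$. Let $Y$ be a block limit for $m=[1/Q(c_n)]=o(n)$ and $r=c_n$. Then $q(1)=1$. For $s\ge1$ let $n(s)$ be the first index $j\ge n$ with $c_j\ge sc_n$. Then $c_{n(s)}\sim sc_n$ and $n(s)Q(c_{n(s)})\to\infty$.

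\emph{Case 1: $q(s)=O(s^{-\gamma})$ as $s\to\infty$, for some $\gamma>0$.} Then $Y$ is finite and non-degenerate, and it has a finite absolute moment of some positive order. Lemma~\ref{lem:id}(1) at time $n(s)$, with the same $m$, gives
\[
T(x)=\E T\big(a_s(x-Y/s)+b_s\big)\,,\qquad x\in\R\,.
\]
Let $\Delta\ne0$ be the difference of two points in the support of $Y$. By Lemma~\ref{lem:deny}, $T(x+\Delta/s)={\rm e}^{-\la\Delta/s}T(x)$. Here $\la=-\lim_{x\to\infty}x^{-1}\log T(x)$ does not depend on $s$. Since $s\ge1$ is arbitrary, $T(x)=T(0){\rm e}^{-\la x}$.

\emph{Case 2: $q$ has no such bound.} For every integer $j\ge2$ there is then $s_j\ge j$ with $q(js_j)>(1-1/j)\,q(s_j/j)$. Choose $N=n(s_j)$ with $n$ sufficiently large, depending on $j$. This gives a subsequence $(N)$ such that
\[
NQ(c_N)\to\infty\,,\qquad Q(sc_N)/Q(c_N)\to1\quad\text{for all }s>0\,.
\]
For $\tau>0$ and $m=[\tau/Q(c_N)]$, the block limit at time $N$ has $q\equiv\tau$. It therefore equals a constant with probability ${\rm e}^{-\tau}$, and $-\infty$ otherwise. Lemma~\ref{lem:id}(1) gives $T(x)={\rm e}^{-\tau}T(a_\tau x+b_\tau)$ for all $x$. So $G$ is max-stable, and $x_*=-\infty$ excludes the Fr\'echet type.
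\end{proof}

\subsubsection{Regular variation of the right tail}

\begin{proposition}\label{prop:bdd}
If $nQ(c_n)$ is bounded, then $x_*>-\infty$. After a shift which makes $x_*=0$, relations \eqref{form}, {\rm(i)} and {\rm(ii)} hold with some $Z\ge0$, $\theta>0$ and $0<\alpha\le2(1+\beta)$.
\end{proposition}
\begin{proof}
The assumption gives $\sqrt n=O(c_n)$. By Proposition~\ref{prop:sparse}, every subsequence has a further one to which Lemma~\ref{lem:id}(2) applies.

\emph{Step 1: $x_*$ is finite and $T$ decays at most polynomially.} Fix $x_0$ and $\eps>0$ with $T(x_0)>0$ and $x_0-3\eps>x_*$. Put $t_0=2/T(x_0)$ and $v_n=V(t_0np_n)$. For each limit $(H,Y)$, relation \eqref{id} provides a point $x_1$ with $H(x_1)\ge T(x_0)$ and $H(x_1-3\eps)<\infty$. The first property gives $v_n\ge e_n+c_n(x_1-\eps)$ for large $n$. The second shows that $e_n+c_n(x_1-2\eps)$ is bounded below. Together with $H(\infty)=0$, this proves that along the whole sequence
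\begin{equation}\label{quant}
c_n\lesssim v_n\,,\qquad V(tnp_n)=e_n+O(c_n)\quad\text{for each }t\ge t_0\,.
\end{equation}

In particular $v_n/n^{1/3}\to\infty$. Hence there is a subsequence along which $v_j\ge(j/n)^{1/3}v_n$ for all $j\ge n$. Along it, \eqref{quant} gives $v_n\le v_{8n}-v_n=O(c_n)$, and so $e_n=O(c_n)$. The corresponding $H$ is infinite near $-\infty$, and \eqref{id} shows that $x_*>-\infty$.

Along the same subsequence, $v_{un}\ge\delta u^{1/3}c_n$ for some $\delta>0$ and all integers $u\ge1$. Hence $H(x)\ge1/(t_0u^{1+\beta})$ for $x<\delta u^{1/3}-C$, with $C$ independent of $u$. By \eqref{id}, $x^{-3(1+\beta)}\lesssim T(x)$ as $x\to\infty$. Lemma~\ref{lem:comp} now applies to every subsequence. We shift so that $x_*=0$.

\emph{Step 2: $T$ and $(c_n)$ are regularly varying.} Every limit $Y$ is finite and bounded above. For each limit $(H,Y)$ and $\eta\in(0,1)$ there is thus $K$ with
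\[
(1-\eta)H(x+K)\le T(x)\le H(x-K)\,,\qquad x>0\,.
\]
Fix $u>0$, put $s=u^{1+\beta}$, and let $a$ be a limit point of $c_{[un]}/c_n$. Use these bounds at times $n$ and $[un]$, together with Lemma~\ref{lem:comp}(1). We get $0<a<\infty$ and, for some $K'$ and large $x$,
\[
(1-\eta)\,s\,T(ax+K')\le T(x)\le(1-\eta)^{-1}s\,T(ax-K')\,.
\]
The function $R(t)=\inf\{x:T(x)\le1/t\}$ tends to infinity. Inverting the last display gives
\[
\limsup_{t\to\infty}\frac{R(s't)}{R(t)}\le a\le\liminf_{t\to\infty}\frac{R(s''t)}{R(t)}\,,\qquad 0<s'<s<s''\,.
\]
By monotonicity, $R(st)/R(t)$ has a finite positive limit for all but countably many $s$. So $R$ is regularly varying. Its index is positive by Step 1; call it $1/\alpha$. Then $T\in\RV(-\alpha)$ and $a=u^{1/\rho}$. Thus $(c_n)\in\RV(1/\rho)$, and $\rho\le2$ because $\sqrt n=O(c_n)$.

Lemma~\ref{lem:comp}(1) also gives $e_n-e_{[n/2]}=O(c_n)$. Summing a geometric series, we obtain $e_n=O(c_n)$.

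\emph{Step 3: $\ov F$ is regularly varying.} The sequence $(d_n-S_n)/c_n$ is now tight. Let $Z$ be a subsequential limit, and let $np\,\ov F(c_nx)\to J(x)$ along the same subsequence. Relation \eqref{id} becomes
\begin{equation}\label{J}
T(x)=\E J(x+Z)\,,\qquad x>0\,.
\end{equation}
Since $J=\infty$ on $(-\infty,0)$, we have $Z\ge0$. So $(1-\eta)J(x+K)\le T(x)\le J(x)$, where, by tightness, $K=K(\eta)$ does not depend on the subsequence.

Let $J_-(x)$ and $J_+(x)$ be the lower and upper limits of $np\,\ov F(c_nx)$ along the whole sequence. These bounds imply $J_\pm(x)\sim T(x)$ as $x\to\infty$. For fixed $x>0$, every large $z$ lies in some interval $[c_nx,c_n(x+1)]$. Therefore, for all $t>0$,
\[
\limsup_{z\to\infty}\frac{\ov F(tz)}{\ov F(z)}\le\lim_{x\to\infty}\frac{J_+(tx)}{J_-(x+1)}=t^{-\alpha}\,.
\]
Applying this to $t$ and $1/t$ gives $\ov F\in\RV(-\alpha)$. Then $J_\pm(x)=J_\pm(1)x^{-\alpha}$, so $J_-(1)=J_+(1)=:\theta\in(0,\infty)$. This is (i), and \eqref{J} becomes \eqref{form}. By \eqref{stielt} the law of $Z$ does not depend on the subsequence, which proves (ii).
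\end{proof}

\subsubsection{End of the proofs}\label{sec:end}
We drop the standing assumptions and suppose only that (i) and (ii) hold with $Z\ge0$. Then $(c_n)\in\RV(1/\rho)$, $h_n\to\infty$ and $n\ov F(h_n)\le p^{-1+o(1)}$. So Lemma~\ref{lem:wall} applies. Let $w$ be a limit point of $(w_n-d_n)/c_n$, and work along a corresponding subsequence.

Since $S_n\ge S_n^\circ$, we have $T_n(x)\to\infty$ for $x<w$. Now let $0<\eps<x-w$. Two steps above $h_n$ have probability $o(1/p)$. If at most one step exceeds $h_n$ and none exceeds $\eps c_n$, then $S_n\le S_n^\circ+\eps c_n$. By Lemma~\ref{lem:wall} and bounded convergence,
\[
T_n(x)=np\,\P(X_1>\eps c_n,\ S_n>d_n+c_nx)+o(1)\to\theta\,\E\big(\eps\vee(x+Z)\big)^{-\alpha}<\infty\,.
\]
Thus \eqref{conv} with $x_*=0$ forces $w=0$, which is (iii). Conversely, (iii) gives \eqref{conv} with the limit \eqref{form}. The necessity of \eqref{form}, (i) and (ii) follows from Proposition~\ref{prop:sparse}, Lemma~\ref{lem:bdd} and Proposition~\ref{prop:bdd}. This proves the equivalence in Theorem~\ref{thm:doa}.

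By (ii), $Z$ is constant or stable with index $\rho$. A non-degenerate stable law that is bounded below has index less than one. So $Z$ is constant if $\rho\ge1$.

Let $\rho<1$. Then $Z$ is distributed as $z_0+z_1Z_\rho$ with $z_0,z_1\ge0$, and $-S_n/c_n\std z_1Z_\rho$. For $z_1>0$ this is the classical fact that no centering is needed for index less than one. For $z_1=0$ we have $n\P(|X|>c_n)\to0$, and Karamata's theorem gives $n\E[|X|\wedge c_n]=o(c_n)$. In both cases $d_n/c_n\to z_0$.

In the same way, $n\ov F(c_n)\to0$ gives $n\E[X^+\wedge c_n]=o(c_n)$. Taking $\la=t/h_n$ in \eqref{wn}, we find
\[
w_n\le t^{-1}c_n+t^{-1}{\rm e}^t\,n\E[X^+\wedge c_n]\,,\qquad t>0\,.
\]
So $\limsup w_n/c_n\le0$. On the other hand, $\liminf\P(S_n^\circ>-\eps c_n)>0$ for every $\eps>0$, and Lemma~\ref{lem:wall} gives $\liminf w_n/c_n\ge0$. Therefore (iii) is equivalent to $z_0=0$, that is, to $d_n/c_n\to0$. Theorem~\ref{thm:doa} is proved.

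The law \eqref{form} is of the type of $\Phi_\alpha$ if $Z=0$, and of the type of some $\Theta_{\alpha,\theta'}$ otherwise. With Propositions~\ref{prop:unb} and \ref{prop:bdd}, this proves the first assertion of Theorem~\ref{thm:types}.\qed

\subsection{Examples}\label{sec:ex}
Normal steps give the limit $\Lambda$. The next two examples, in which $\beta>0$, complete the proof of Theorem~\ref{thm:types}.

\begin{example}[Weibull limits]
Given $\alpha>0$, put $\gamma=2\alpha/\beta$ and let
\[
\P(X<-x)=\exp\big(-\sqrt{\gamma\log x}\big)\,,\qquad x\ge1\,.
\]
Write $\varphi(\la)=\E{\rm e}^{\la X}$ and define $c_n$ by $p\,\varphi(1/c_n)^n=1$. The density of $-X$ is $L(x)/x$, where $L(x)=\gamma\,\P(X<-x)/(2\sqrt{\gamma\log x})$ is slowly varying. By Karamata's theorems,
\[
1-\varphi(\la)\sim\P(X<-1/\la)\,,\qquad-\varphi'(\la)\sim L(1/\la)/\la\,,\qquad\la\downarrow0\,.
\]
The first relation gives $n\P(X<-c_n)\sim\beta\log n$. Thus $\sqrt{\gamma\log c_n}\sim\log n$ and $nL(c_n)\to\alpha$. The second relation then gives $p\,\varphi(s/c_n)^n\to s^{-\alpha}$ for $s>0$. By the extended continuity theorem for Laplace transforms \cite[Section XIII.1]{Fel},
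\[
p\,\P(S_n>-c_nx)\to x^\alpha/\Gamma(1+\alpha)\,,\qquad x>0\,.
\]
So $M_n/c_n$ has a limit of the type of $\Psi_\alpha$.
\end{example}

\begin{example}[The limits $\Theta_{\alpha,\theta}$ and $\Phi_\alpha$]
Let $0<\rho\le2$, $\alpha=\rho(1+\beta)$ and $\theta>0$. Put
\[
c_n=\begin{cases}n^{1/\rho}\,,&\rho<1\,,\\ n\log\log p\,,&\rho=1\,,\\ n^{1/\rho}(\log p)^{1-1/\rho}\,,&\rho>1\,.\end{cases}
\]
Choose the right tail of $F$ so that (i) holds. Then $\E(X^+)^\rho<\infty$. For $\rho<2$ take $F(-x)=x^{-\rho}$ for large $x$. Arrange that $\E X=0$ if $\rho>1$, and that $\var(X)=1$ if $\rho=2$.

If $\rho<1$, then (ii) holds with $d_n=0$, and $Z$ is a positive multiple of $Z_\rho$.

If $\rho\ge1$, then $(S_n-b_n)/c_n\stp0$, where $b_n=-n\log n$ for $\rho=1$ and $b_n=0$ otherwise. For $\la=t/h_n$ with $t$ fixed,
\[
\log\E{\rm e}^{\la(X\wedge h_n)}=\begin{cases}\la\log\la+O(\la)\,,&\rho=1\,,\\ (C_\rho+o(1))\la^\rho\,,&\rho>1\,,\end{cases}
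\]
where $C_\rho=\Gamma(2-\rho)/(\rho-1)$ for $1<\rho<2$ and $C_2=1/2$. With the centering $b_n$ this gives $\psi_n(t)\to C_\rho t^\rho$, where $C_1=1$. By Lemma~\ref{lem:wall}(2),
\[
(w_n-b_n)/c_n\to w=\inf_{t>0}(1+C_\rho t^\rho)/t>0\,.
\]
So (ii) and (iii) hold with $d_n=b_n+wc_n$ and $Z=w$.

In all cases $Z$ does not depend on $\theta$. By Theorem~\ref{thm:doa}, all types $\Theta_{\alpha,\theta'}$ arise as $\theta$ varies. If we multiply $c_n$ by $\log n$ at the start, the same construction gives $Z=0$ and a limit of the type of $\Phi_\alpha$.
\end{example}

\begin{example}[Condition \eqref{rv} cannot be dropped]\label{ex:all}
Let $G$ be arbitrary and $p_n=(n!)^2$. Let $\xi_j$ take values in $[-j,j]$, with $\P(\xi_j>x)=1\wedge(T(x)/j)$ for $-j\le x<j$. For each $j\ge2$, let $X$ be a step of level $j$ with probability $(j!)^{-2}$; such a step is distributed as $(j!)^3(2j+\xi_j)$. Otherwise let $X=0$.

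With probability tending to one, no step entering $M_n$ has level above $n$, and no walk has two steps of level $n$. The lower levels contribute at most $3(n!)^3/n$ to each walk. Since $n\P(\xi_n>x)\to T(x)$, we get $M_n/(n!)^3-2n\std G$.
\end{example}

\subsection{Steps with finite variance}
Here the sequence
\[
\theta_n=np\,\ov F(s_n)\,,\qquad s_n=\sqrt{2n\log p}\,,
\]
decides which family appears.

\begin{theorem}\label{thm:var}
Assume $\E X=0$, $\var(X)=1$ and \eqref{rv} with $\beta>0$. Then \eqref{conv} holds for some constants and some non-degenerate $G$ if and only if one of the following conditions holds.
\begin{enumerate}
\item $\theta_n\to0$. In this case $\sqrt{(2\log p)/n}\,(M_n-d_n)\std\Lambda$ for some $d_n\sim s_n$.
\item $\theta_n\to\theta\in(0,\infty)$. In this case $M_n/s_n-1\std\Theta_{2(1+\beta),\theta}$.
\item $\theta_n\to\infty$ and $\ov F\in\RV(-\alpha)$ for some $\alpha$. In this case $M_n/V(np)\std\Phi_\alpha$.
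\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\sqrt n=o(c_n)$, $n\ov F(h_n)\to0$ and $s_n/c_n\to s\in[0,\infty]$. For $\la=t/h_n$, dominated convergence gives $\log\E{\rm e}^{\la(X\wedge h_n)}\sim\la^2/2$. With zero centering, Lemma~\ref{lem:wall}(2) therefore yields
\begin{equation}\label{gauss}
\psi_n(t)\to s^2t^2/4\,,\qquad w_n/c_n\to s\,.
\end{equation}

\emph{Limits that are bounded below.} Under (2), monotonicity gives $\ov F\in\RV(-2(1+\beta))$, and Theorem~\ref{thm:doa} applies with $c_n=d_n=s_n$. Under (3) it applies with $c_n=V(np)$ and $d_n=0$, because $s_n=o(c_n)$.

Conversely, assume (i)--(iii). Since $Z\ge0$, the central limit theorem forces $\sqrt n=o(c_n)$ and $d_n/c_n\to z$ for a constant $z\ge0$. By (iii) and \eqref{gauss}, $s_n/c_n\to z$. So $\theta_n\to\theta z^{-\alpha}\in(0,\infty]$, and (2) or (3) holds.

\emph{Every other limit requires (1).} Assume \eqref{conv} and $\theta_n\ge\delta>0$ along a subsequence. Fix $A>2(1+\beta)$ and let $x$ maximize $y^A\,\P(X\ge y)$ on $[0,s_n]$. The sequence $s_j^A/(jp_j)$ is regularly varying with positive index, so $x\to\infty$. Let $k+1$ be the first index $j$ with $s_j>x/10$ or $jp_j\P(X\ge x)>1$.

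Then $kp_k\P(X\ge x)$ is bounded away from zero. This is clear in the second case. In the first case it follows from $s_k\sim x/10$, $k<n$ and $\P(X\ge x)\ge\delta(s_n/x)^A/(np_n)$. Since $S_{k-1}/x\stp0$, we get $\liminf\P(M_k>3x/4)>0$.

Maximality gives $kp_k\ov F(zx)\le z^{-A}$ for $0<z\le1$. Truncate the steps at $h=x/\log p_k$. By Lemma~\ref{lem:wall} and \eqref{gauss}, with $x$ as the scale,
\[
p_k\P(S_k>x/2)\le4^A+p_k(k\ov F(h))^2+p_k\P(S_k^\circ>x/4)=O(1)\,.
\]
So $\liminf\P(0\le M_k\le x/2)>0$ as well. Tightness gives $x=O(c_k)$ and $d_k=O(c_k)$. Since $\P(M_k\ge0)\to1$, the limit $G$ is bounded below.

\emph{Condition (1) is sufficient.} Truncate at $h=s_n/\log p$. Condition (1) and Potter's bounds give $np\,\ov F(s_n/2)\to0$ and $n\ov F(h)\le p^{-1+o(1)}$. Uniformly for $y\ge0.9s_n$,
\begin{align*}
0&\le p\,\P(S_n>y)-p\,\P(S_n^\circ>y)\\
&\le np\,\ov F(s_n/2)+p\,(n\ov F(h))^2+np\,\ov F(h)\,\P\Big(\sum_{i<n}(X_i\wedge h)>0.4s_n\Big)\to0\,,
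\end{align*}
because the last probability is at most $p^{-0.16+o(1)}$ by Chernoff's bound.

Let $d_n$ be a $(1-1/p)$-quantile of $S_n^\circ$. By Lemma~\ref{lem:wall}, $d_n\sim s_n$. By \eqref{gauss} and convexity, there is $\la\sim2/h=\sqrt{(2\log p)/n}$ such that $S_n^\circ$ has mean $d_n$ after tilting by $\exp(\la S_n^\circ)$. By dominated convergence, a tilted step has variance $1+o(1)$ and third absolute central moment $o(h)$. The Berry--Esseen error is thus $o(1/(\la\sqrt n))$, and $\la\sqrt n\to\infty$. Undoing the tilt gives
\[
\P(S_n^\circ>d_n+x/\la)=C_n\big({\rm e}^{-x}+o(1)\big)\,,\qquad
C_n=\frac{\E\exp(\la(S_n^\circ-d_n))}{\la\sqrt{2\pi n}}\,,
\]
for every $x$. The choice of $d_n$ implies $pC_n\to1$, which proves Gumbel convergence.
\end{proof}

\subsection{Some related results}
Maxima of independent sums go back at least to Ivchenko \cite{Iv}. Sufficient conditions for Gumbel limits were given by Anderson, Coles and H\"usler \cite{ACH} and Lebedev \cite{Leb1}. Lebedev \cite{Leb2} and Mikosch and Yslas \cite{MY} obtained Gumbel and Fr\'echet limits for subexponential steps. Kock and Preinerstorfer \cite{KP} discuss the breakdown of the Gaussian approximation near $p=n^{s/2-1}$ when $s$ moments are finite. We know of no earlier classification of the limits in \eqref{conv} for general $F$.

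The sufficiency statements above are close to known large deviation theory. If $\E|X|^{2+\delta}<\infty$ for some $\delta>0$, the limit in Theorem~\ref{thm:var}(2) can be read off from Nagaev's theorem \cite{Nag}. The tilting arguments in Lemma~\ref{lem:wall} and Theorem~\ref{thm:var}(1) follow Cram\'er's method. Sharp estimates of this kind for truncated sums in the normal domain of attraction are given by Berger, Birkner and Yuan \cite{BBY}. Denisov, Dieker and Shneer \cite{DDS} treat the big-jump domain for subexponential steps.

The necessity proofs adapt several classical ideas. The entropy argument in Lemma~\ref{lem:ent} is the one used for conditional limit theorems by Csisz\'ar \cite{Cs}. The choice of $x$ in Proposition~\ref{prop:sparse} is a form of P\'olya peaks; see \cite{BGT}. The covariance bound in Lemma~\ref{lem:conv} is in the spirit of Stein's method. The iteration in Lemma~\ref{lem:deny} is standard for equations with rescaling \cite{BDM}. Example~\ref{ex:all} is modeled on Doeblin's universal laws and their analog for maxima \cite{Gr}.

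We have not characterized the Weibull domains of attraction, nor the Gumbel domain outside the setting of Theorem~\ref{thm:var}. For $\beta=0$ we have shown that every limit belongs to the list in Theorem~\ref{thm:types}, but not that every member of the list occurs.

\begin{thebibliography}{99}
\bibitem{ACH} C.W. Anderson, S.G. Coles and J. H\"usler. Maxima of Poisson-like variables and related triangular arrays. \emph{Ann. Appl. Probab.} 7 (1997), 953--971.
\bibitem{BBY} Q. Berger, M. Birkner and L. Yuan. Collective vs.\ individual behaviour for sums of i.i.d.\ random variables: appearance of the one-big-jump phenomenon. arXiv:2303.12505.
\bibitem{BGT} N.H. Bingham, C.M. Goldie and J.L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BDM} L.V. Bogachev, G. Derfel and S.A. Molchanov. On bounded continuous solutions of the archetypal equation with rescaling. \emph{Proc. R. Soc. A} 471 (2015).
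\bibitem{Cs} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12 (1984), 768--793.
\bibitem{DDS} D. Denisov, A.B. Dieker and V. Shneer. Large deviations for random walks under subexponentiality: the big-jump domain. \emph{Ann. Probab.} 36 (2008), 1946--1991.
\bibitem{Deny} J. Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny} 4 (1959--1960).
\bibitem{Fel} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.
\bibitem{Gr} R.F. Green. Partial attraction of maxima. \emph{J. Appl. Probab.} 13 (1976), 159--163.
\bibitem{Iv} G.I. Ivchenko. Variational series for a scheme of summing independent variables. \emph{Teor. Veroyatnost. i Primenen.} 18 (1973).
\bibitem{KP} A.B. Kock and D. Preinerstorfer. A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.
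\bibitem{LR} K.-S. Lau and C.R. Rao. Solution to the integrated Cauchy functional equation on the whole line. \emph{Sankhy\=a Ser. A} 46 (1984), 311--318.
\bibitem{Leb1} A.V. Lebedev. Limit theorems for maxima of independent random sums. \emph{Theory Probab. Appl.} 44 (2000), 558--561.
\bibitem{Leb2} A.V. Lebedev. Maxima of independent sums in the presence of heavy tails. \emph{Theory Probab. Appl.} 49 (2005), 700--703.
\bibitem{MY} T. Mikosch and J. Yslas. Gumbel and Fr\'echet convergence of the maxima of independent random walks. arXiv:1904.04607.
\bibitem{Nag} S.V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7 (1979), 745--789.
\bibitem{Pet} V.V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{Res} S.I. Resnick. \emph{Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer, 2007.
\end{thebibliography}
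\end{document}
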